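\documentclass[reprint,aps,pra,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\con}{\leftrightarrow}

\begin{document}

\title{Quasi-polynomial restricted Boltzmann machine approximation\\ of the ground state of the critical Ising chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The critical transverse-field Ising chain is a standard benchmark for restricted Boltzmann machines (RBMs), yet to our knowledge no subexponential bound has been proved on the number of hidden nodes needed to approximate its ground state. We prove a quasi-polynomial bound. On a ring of $L$ spins, in the $\hat\sigma^z$ basis, the ground state lies within norm distance $\varepsilon$ of a real, translationally invariant RBM state with $\exp[(\ln(L/\varepsilon))^{\mathcal O(1)}]$ hidden nodes, each coupled to $(\ln(L/\varepsilon))^{\mathcal O(1)}$ spins. An energy error $\varepsilon$ per site is reached with a hidden-unit density that is independent of $L$ and quasi-polynomial in $1/\varepsilon$. The proof shows that, on typical configurations, the logarithm of the wave function is close to a polynomial of polylogarithmic degree. Its main step is a screening estimate for weak measurements along a line in the critical planar Ising model. These are existence results, and they do not reach polynomial size.
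\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Neural-network quantum states were introduced with the restricted Boltzmann machine (RBM) as the ansatz and the transverse-field Ising model (TFIM) as one of the first tests~\cite{carleo}. The critical point of the TFIM has been used since then to measure how the size of an RBM must grow with system size and accuracy~\cite{collura,sehayek}. For matrix product states (MPSs), a logarithmic bound on suitable R\'enyi entropies guarantees a polynomial bond dimension~\cite{vc}. No comparable guarantee is known for RBMs.

Pan and Clark~\cite{pan} approached this question through long-range-fast-decay (LRFD) RBMs, for which they bounded truncation errors. They found the LRFD pattern in networks trained on the critical TFIM and on an XXZ chain with up to $15$ spins. They conjectured that a wide range of one-dimensional (1D) ground states, including critical ones, have RBM approximations of size polynomial in the system size and the inverse error.

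Known upper bounds do not cover this example. Universal approximation uses exponentially many hidden nodes~\cite{leroux}. Critical states of two-body Jastrow form have exact small RBMs~\cite{glasser,he}, but the Ising amplitudes are Pfaffians and have no such form. General constructions from circuits or MPSs use additional layers~\cite{gao,he,sharir}. The shallow networks of Yang \textit{et al.}~\cite{yang} assume exponentially decaying conditional mutual information. Paul \textit{et al.}~\cite{paul} construct small RBMs under a hypothesis on the decay of the Walsh expansion of $\ln\psi$. The difficulty at criticality is to prove any low-degree property of $\ln\psi$, since all length scales contribute to it nonlinearly.

Here we prove such a property and obtain an RBM of quasi-polynomial size. We proceed as follows.
\begin{enumerate}
\item In Sec.~\ref{sec:records}, we view the Born distribution as a line in the planar Ising model. We show that any bounded function of a sufficiently noisy copy of the spins, averaged over the noise, is close to a low-degree polynomial.
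\item In Sec.~\ref{sec:screen}, we show that such a noisy copy determines the large-scale effect of the spins, and that conditioning on it makes influences decay with an exponent larger than one.
\item In Sec.~\ref{sec:degree}, we expand the exact conditional probabilities around their noisy estimates at all scales simultaneously. With high probability, the expansion converges geometrically.
\item In Sec.~\ref{sec:ground}, we turn the resulting polynomials into an RBM and bound its errors in norm and in energy density.
\end{enumerate}

Several ideas come from other settings. Refining a crude estimate by an exact recursion is familiar from reconstruction on trees~\cite{mns,mms}. We use the disagreement percolation of Refs.~\cite{sheffield,ahp}, whose crossing probabilities at criticality were studied in Ref.~\cite{dhx}. We also use the variance identity of stochastic localization~\cite{eldan}, a block version of Newman's covariance inequality~\cite{newman}, and a polynomial chaos expansion in the spirit of Ref.~\cite{csz}. Weak measurements of critical states were analyzed by field theory in Ref.~\cite{garratt}. Numerical evidence that weak spin measurements on the Ising chain act projectively at large scales is given in Ref.~\cite{kumar}.

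\section{The RBM ansatz for the critical Ising chain}\label{sec:ansatz}

An RBM with $N_h$ hidden nodes assigns to $\sigma\in\{\pm1\}^L$ the unnormalized amplitude
\begin{equation}
\psi_{\rm RBM}(\sigma)=e^{\sum_j a_j\sigma_j}\prod_{k=1}^{N_h}\cosh\Big(b_k+\sum_jW_{j,k}\sigma_j\Big).
\end{equation}
It is translationally invariant if $a_j$ is constant and the hidden nodes form \textit{levels}, each consisting of the $L$ translates of one node. Let $\psi$ be the normalized positive ground state, in the $\hat\sigma^z$ basis, of
\begin{equation}\label{eq:H}
\hat H=-\sum_{j=1}^L\hat\sigma^z_j\hat\sigma^z_{j+1}-\sum_{j=1}^L\hat\sigma^x_j
\end{equation}
with periodic boundary conditions. Write $\mu=\psi^2$.

\begin{theorem}[\textit{quasi-polynomial complexity}]\label{thm:main}
There is an absolute constant $A$ with the following property. For every $L\ge3$ and $0<\varepsilon<1/2$, there is a translationally invariant RBM with real parameters such that
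\begin{equation}
\Big\Vert\psi-\frac{\psi_{\rm RBM}}{\Vert\psi_{\rm RBM}\Vert_2}\Big\Vert_2\le\varepsilon,\qquad
N_h\le e^{(\ln(L/\varepsilon))^A}.
\end{equation}
Each hidden node is coupled to at most $(\ln(L/\varepsilon))^A$ spins.
\end{theorem}

The spins coupled to one node may be far apart. Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Planar representation and noisy records}\label{sec:records}

Consider Ising spins $\tau$ on $\mathbb Z^2$ at the critical coupling $\sinh2\beta=1$, and put $\sigma_i=\tau_{(i,i)}$. On the infinite cylinder obtained by identifying $x$ with $x+(L,L)$, the law of $\sigma$ is exactly $\mu$ (Appendix~\ref{app:planar}). We make our estimates under the Gibbs measure $\nu$ of the plane and transfer them to $\mu$ at the end. Distances in the plane are $l_\infty$ distances, and $\Lambda_r(x)$ is the box of radius $r$ around $x$.

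Let $B_i$ be independent standard Brownian motions and set
\begin{equation}
y_i(t)=t\sigma_i+B_i(t).
\end{equation}
A \textit{profile} is a deterministic choice of strengths $t_i\in[0,\infty]$. Its \textit{record} consists of the paths $(y_i(t))_{t\le t_i}$ where $t_i$ is finite, and of $\sigma_i$ itself where $t_i=\infty$. By Bayes' rule, conditioning on the record adds the field $y_i(t_i)$ at $(i,i)$, or pins that spin if $t_i=\infty$. A subscript $y$ indicates this conditioning.

A profile has \textit{cost at most $\chi$} if there are finitely many intervals $J$ and numbers $\lambda_J\ge0$ with
\begin{equation}\label{eq:cost}
\min(1,t_i)\le\sum_{J\ni i}\lambda_J|J|^{-3/4},\qquad\sum_J\lambda_J\le\chi .
\end{equation}
Cost is subadditive under pointwise maxima of profiles.

\begin{lemma}[\textit{low degree of noise averages}]\label{lem:low}
Let $\varphi$ be a real function, with $|\varphi|\le1$, of a record of cost at most $\chi$. For every integer $D\ge0$, there is a real polynomial $p$ of degree at most $D$ in $\{\sigma_i:t_i>0\}$ such that
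\begin{equation}
\E_\nu\big|\E[\varphi\mid\sigma]-p(\sigma)\big|\le2^{-D}e^{C\chi^2}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:low}. A record of strength $\chi\ell^{-3/4}$ on $\ell$ consecutive sites can therefore be processed arbitrarily, at a degree that does not depend on $\ell$.

\subsection{Effects of measurement on correlations}\label{sec:screen}

The next lemma shows that records of this strength carry the large-scale information. For a site $x$ at distance $h$ from the diagonal, put
\begin{equation}
f_x(\sigma)=h^{1/8}\,\E[\tau_x\mid\sigma].
\end{equation}
Here the model is taken in a large box $\Lambda_M(0)$ with free boundary conditions, and $\sigma$ is its entire diagonal.

\begin{lemma}[\textit{weak records suffice}]\label{lem:weak}
For all $K\ge1$ and $\delta>0$ there are $T$ and $h_0$ with the following property. Let $h\ge h_0$. Suppose that $t_i\ge Th^{-3/4}$ on an interval of length at most $Kh$, and that $t_i=\infty$ elsewhere. Then $\E\Var_yf_x\le\delta$ for all sufficiently large $M$.
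\end{lemma}

The proof, in Appendix~\ref{app:weak}, bounds the remaining variance by the rate at which further measurement reduces it.

We next quantify how strongly distant regions interact. Take concentric boxes $\Lambda_r\subset\Lambda_R$ with $R\ge2r\ge2$, and allow arbitrary fields and pinned spins in $\Lambda_R\setminus\Lambda_r$. Let $Z(\xi,\eta)$ be the partition function of this annulus, given spins $\xi$ inside and $\eta$ outside. Its \textit{influence} is
\begin{equation}
\Delta(r,R)=\max_{\xi,\xi',\eta,\eta'}\ln\frac{Z(\xi,\eta)Z(\xi',\eta')}{Z(\xi,\eta')Z(\xi',\eta)}.
\end{equation}
When the fields come from a record, $\Delta$ is a random variable that depends only on the record in the annulus.

\begin{lemma}[\textit{screening across one annulus}]\label{lem:annulus}
For every $\rho\ge100$ there are $r_0$ and $T$ with the following property. If $r\ge r_0$, the annulus $\Lambda_{\rho r}\setminus\Lambda_r$ is centered on the diagonal, and $t_i\ge Tr^{-3/4}$ throughout it, then
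\begin{equation}
\E_\nu\,\Delta(r,\rho r)\le C\rho^{-9/8}.
\end{equation}
The constant $C$ does not depend on $\rho$.
\end{lemma}

Since $9/8>1$, influences can be summed along the line. We need this with exponential tails. For a site $i$ of an interval $I$, let $d_i$ be its distance from the complement of $I$.

\begin{lemma}[\textit{total influence}]\label{lem:total}
There is an absolute constant $\gamma>0$ with the following property. Let $s\ge1$, and let $\Omega\subset I$ be a set of sites at mutual distances at least $s/4$. For each $o\in\Omega$, choose a profile with $t_i\ge s^{-3/4}$ for $|i-o|\le d_o/2$. Let $\Delta_o$ be the influence $\Delta(s,d_o/2)$ around $o$ for that profile, or $\Delta_o=1$ if $d_o<4s$. Then, for all integers $m\ge1$,
\begin{equation}\label{eq:total}
\Pb_\nu\Big[\sum_{o\in\Omega}(1+d_o/s)^\gamma\Delta_o>Cm\Big]\le e^{-m}.
\end{equation}
\end{lemma}

Lemmas~\ref{lem:annulus} and~\ref{lem:total} are proved in Appendix~\ref{app:screen}.

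\subsection{Scaling of the degree}\label{sec:degree}

Define the conditional log-odds
\begin{equation}
u_j=\ln\frac{\mu(\sigma_j=+1\mid\sigma_1,\dots,\sigma_{j-1})}{\mu(\sigma_j=-1\mid\sigma_1,\dots,\sigma_{j-1})}.
\end{equation}
Each site of the cylinder has four neighbors, so $|u_j|\le8\beta<4$.

\begin{proposition}[\textit{polylogarithmic degree}]\label{prop:degree}
For $L\ge3$, $1\le j\le L$ and $0<\delta<1/2$, there is a real polynomial $p_j(\sigma_1,\dots,\sigma_{j-1})$ of degree at most $(\ln(L/\delta))^C$ such that $\E_\mu|u_j-p_j|\le\delta$.
\end{proposition}

The proof is in Appendix~\ref{app:degree}, and its idea is as follows. The function $u_j$ is computed exactly by a nonlinear recursion on a binary tree of intervals. Approximating each step by a polynomial would multiply the degree at each of about $\log_2L$ steps. Instead, we estimate the value at every node directly from a cheap record, and expand in the amounts by which these estimates violate the recursion. Lemma~\ref{lem:total} shows both that the violations are small and that the recursion amplifies them only polylogarithmically. A term of order $k$ involves $\mathcal O(k\ln L)$ records, so Lemma~\ref{lem:low} applies to it.

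\section{Ground-state applications}\label{sec:ground}

A polynomial that is accurate on typical configurations may be very large on rare ones, which would then dominate its exponential. We prevent this by keeping every conditional distribution subnormalized.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta=\varepsilon^2/(10L^2)$. There is a polynomial $g$ of degree $\mathcal O(\ln(1/\delta))$ such that
\begin{equation}
\begin{aligned}
g(x)&\ge\ln(2\cosh x)&&(x\in\mathbb R),\\
g(x)&\le\ln(2\cosh x)+\delta&&(|x|\le3).
\end{aligned}
\end{equation}
Indeed, $\ln(2\cosh x)$ is analytic near $[-5,5]$. It is therefore approximated there from above, within $\delta/2$, by a polynomial $g_0$ of degree at most $k=\lceil C\ln(1/\delta)\rceil$. Chebyshev's growth bound gives $|g_0(x)|\le7(2|x|/5)^k$ for $|x|\ge5$. So $g=g_0+(x/4)^{2k'}$ works when $k'$ is a large constant multiple of $k$.

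Apply Proposition~\ref{prop:degree} with error $\delta^2$. By Markov's inequality, $|u_j-p_j|\le\delta$ with $\mu$-probability at least $1-\delta$. Set
\begin{equation}
P_0(\sigma)=\sum_{j=1}^L\big[\sigma_jp_j/2-g(p_j/2)\big].
\end{equation}
Summing over $\sigma_L,\dots,\sigma_1$ in this order gives $\sum_\sigma e^{P_0}\le1$. The chain rule gives $P_0\ge\ln\mu-3L\delta$ with probability at least $1-L\delta$.

Let $P$ be the average of the $L$ translates of $P_0$. Convexity gives $\sum_\sigma e^P\le1$. Since $\mu$ is translationally invariant, $P\ge\ln\mu-3L\delta$ with probability at least $1-L^2\delta$. The normalized overlap of $e^{P/2}$ with $\psi$ is thus at least
\begin{equation}
(1-L^2\delta)e^{-3L\delta/2}\ge1-\varepsilon^2/2 .
\end{equation}
This is the required accuracy, and $P$ has degree $D\le(\ln(L/\varepsilon))^C$.

It remains to write $e^{P/2}$ as an RBM, for which we use Younes's elimination argument~\cite{younes}. Write $\sigma_S=\prod_{i\in S}\sigma_i$. For $|S|\ge2$, $W\ge0$ and signs $\epsilon_i$, consider
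\begin{equation}
\ln\cosh\Big[W\Big(\sum_{i\in S}\epsilon_i\sigma_i-|S|+1\Big)\Big].
\end{equation}
Up to a bounded error, this is an affine function plus $2W$ times the indicator that $\sigma=\epsilon$ on $S$. Its coefficient of $\sigma_S$ is therefore $2^{1-|S|}W\prod_i\epsilon_i+\mathcal O(1)$. That coefficient is continuous in $W$ and vanishes at $W=0$, so suitable choices give it any real value.

Process the translation orbits of subsets in order of decreasing size, from $D$ to $2$. One level of such nodes matches the remaining coefficient on an orbit, and otherwise changes only coefficients of smaller sets. The final affine remainder gives the visible biases and a constant factor. At most $L(L+1)^D$ nodes are used.
\end{proof}

The expectation of every Pauli string is then reproduced within $2\varepsilon$, so Theorem~\ref{thm:main} covers both error measures of Ref.~\cite{pan}. It also gives a bound at fixed hidden-unit density.

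\begin{corollary}[\textit{energy density}]
For every $L\ge3$ and $0<\varepsilon<1/2$, there is a real RBM with $N_h/L\le\exp[(\ln(2/\varepsilon))^C]$ whose energy for Eq.~(\ref{eq:H}) exceeds the ground-state energy by at most $\varepsilon L$.
\end{corollary}

\begin{proof}
Put $\ell=\lceil20/\varepsilon\rceil$. If $L<2\ell$, use Theorem~\ref{thm:main} with error $\varepsilon/8$ and $\Vert\hat H\Vert\le2L$. Otherwise cut the ring into blocks with lengths in $[\ell,2\ell)$, and close each block into a ring. This changes $\hat H$ by at most $2L/\ell$ in norm. Take the product of the block approximants with error $\varepsilon/8$. Its excess energy is at most $4L/\ell+\varepsilon L/2$.
\end{proof}

\section{State manifolds and complexity}

The classification of Ref.~\cite{pan} asks which 1D ground states belong to the manifold $S_3$ of polynomial-size RBMs. Theorem~\ref{thm:main} places the critical Ising state in the quasi-polynomial enlargement of $S_3$. In particular, it excludes any lower bound of the form $\exp(L^c)$ at constant or inverse-polynomial error.

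The theorem falls short of the conjecture of Ref.~\cite{pan} in two respects. The exponent $A$ is not computed, and our argument does not give $A=1$. Also, the networks depend on $L$ and $\varepsilon$, and we do not show that they are truncations of one LRFD RBM. We make no claim about the magnitude of the weights, about training, or about the XXZ chain.

The proof does identify what makes this state tractable. The spin has scaling dimension $1/8<1/2$, so it can be detected at large scales through very noisy records. This is analogous to the Kesten--Stigum condition, below which low-degree inference on trees fails~\cite{hm}. The imaginary-time derivative of the spin has dimension $9/8>1$, which makes the corrections to the noisy estimates summable.

\section{Summary}

We have shown that the ground state of the periodic critical TFIM has real, translationally invariant RBM approximations whose size is quasi-polynomial in the system size and the inverse error. The construction rests on a polylogarithmic-degree approximation of the conditional log-odds, which follows from screening by weak measurements. Whether polynomial size suffices is not decided here.

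\appendix

\section{Proof of the basic planar estimates}\label{app:planar}

Besides the FKG inequality and the Fortuin--Kasteleyn (FK) representation, we use the following published results.

\textit{(P1)} The measure $\nu$ is the limit of free boxes, and $\langle\tau_0\tau_x\rangle=(C_0+o(1))\Vert x\Vert_2^{-1/4}$ as $x\to\infty$, with $C_0>0$~\cite{pinson,chi}. With plus boundary conditions, the magnetization at the center of $\Lambda_r$ lies between $cr^{-1/8}$ and $Cr^{-1/8}$~\cite{dhn,chi}.

\textit{(P2)} In a finite ferromagnetic Ising model with arbitrary fields in $[-\infty,\infty]$, the covariance of two spins is at most their zero-field correlation (Corollary~1.3 of Ref.~\cite{dss}).

\textit{(P3)} In the critical FK-Ising model on $\Lambda_R\setminus\Lambda_r$ with wired boundaries, the probability of joining the boundaries is at most $C(r/R)^c$. For fixed $R/r\ge2$, it is bounded away from $0$ and $1$ uniformly in $r$~\cite{dhn}.

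\textit{(P4)} In a quadrilateral with alternating wired and free sides, the critical FK-Ising probability of joining the wired sides converges, as the mesh vanishes, to a function of the cross-ratio $u$. This function is $\mathcal O(\sqrt u)$ in the limit $u\to0$ of distant wired sides (Theorem~6.1 of Ref.~\cite{cs}).

\textit{(P5)} For positively associated bond percolation with the symmetries of $\mathbb Z^2$, a positive lower bound on the probability of crossing a rectangle in the short direction implies one in the long direction. The second bound depends only on the first and on the aspect ratio (Theorem~1 of Ref.~\cite{kst}).

In (P3) and (P4), wiring the two boundaries to each other changes probabilities only by a bounded factor.

We first recall why $\mu$ is the law of a diagonal~\cite{baxter}. Consecutive diagonals of the cylinder are coupled by
$\mathcal T(\sigma,\sigma')=\exp[\beta\sum_j\sigma'_j(\sigma_j+\sigma_{j+1})]$.
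Since $\sinh2\beta=1$, any three spins satisfy
\begin{equation}
e^{-2\beta s_0(s_1+s_2)}=2-\sqrt2\,s_0(s_1+s_2)+s_1s_2 .
\end{equation}
Applying this to the spin-flip terms shows that the $(\sigma,\sigma')$ entries of $\hat H\mathcal T$ and $\mathcal T\hat H$ agree. So $\psi$ is both the left and the right Perron vector of $\mathcal T$, and a diagonal of the infinite cylinder has law $\psi^2$.

For an annulus, define
\begin{equation}
\kappa=\ln\frac{Z(+,+)Z(-,-)}{Z(+,-)Z(-,+)}.
\end{equation}

\begin{lemma}\label{lem:infl}
The following hold for arbitrary fields and pinned spins.

(a) $\kappa\le\Delta(r,R)\le2\kappa\le C(r/R)^c$.

(b) Enlarging the annulus does not increase $\Delta$. If $R+1\le r'$, then $\Delta(r,R')\le\Delta(r,R)\Delta(r',R')$.

(c) Any change of the model outside $\Lambda_R$ changes the law in $\Lambda_r$ by a density in $[e^{-\Delta},e^\Delta]$, and hence by at most $\Delta$ in total variation. The same holds with inside and outside exchanged.

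(d) If the annulus is centered on the diagonal and its diagonal spins are pinned, then for each $\rho\ge2$ and all sufficiently large $r$, $\Delta(r,\rho r)\le C\rho^{-1/2}$.
\end{lemma}

\begin{proof}
By FKG, the function
\[
(\xi,\eta)\mapsto\ln\frac{Z(\xi,\eta)Z(-,-)}{Z(\xi,-)Z(-,\eta)}
\]
is nondecreasing, so it takes values in $[0,\kappa]$. This gives $\Delta\le2\kappa$. Now contract the inside and the outside to one spin each, and add fields on these two spins that cancel their induced fields. Their covariance is $\tanh(\kappa/4)$. By (P2), it is at most the zero-field FK connection probability, and (P3) gives (a).

Multiplying a positive matrix by nonnegative matrices cannot increase its largest cross-ratio. By Birkhoff's theorem~\cite{birkhoff}, a matrix with influence $\Delta$ contracts Hilbert's projective metric by a factor $\tanh(\Delta/4)\le\Delta$. This gives (b).

The law in $\Lambda_r$ is a mixture over $\eta$ of laws proportional to $w(\xi)Z(\xi,\eta)$, with $w$ fixed. Any two of these have a density in $[e^{-\Delta},e^\Delta]$ relative to each other. The other direction is symmetric, which gives (c).

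For (d), treat the pinned spins as fields and delete them before applying (P2). The annulus splits into two halves, whose contributions to $\kappa$ add. In each half, the extremal distance between the wired sides is $\pi^{-1}\ln\rho+\mathcal O(1)$. Hence $u=\mathcal O(1/\rho)$, and (P4) applies.
\end{proof}

We call the following consequence of (a) and (c) \textit{mixing}. The expectation of a nonnegative function supported in a box or an annulus changes by at most a constant factor under changes separated from it by annuli of aspect ratio $2$. This also holds for two independent copies, and for functions that involve local independent noise.

Given the fields, take independent copies $\tau,\tau'$ and put $\omega=(\tau-\tau')/2$. Open each edge $xx'$ with $\omega_x=\omega_{x'}\ne0$ independently with probability $1-e^{-4\beta}$~\cite{sheffield,ahp}. Paths and circuits below are open and have $\omega=+1$. We write $x\con x'$ for connection by such a path, with $x\con x$ meaning $\omega_x=1$. We keep the symbol $\Pb_y$ for this measure.

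\begin{lemma}\label{lem:dis}
(a) Increasing events of these paths are positively correlated.

(b) Exchanging $\tau$ and $\tau'$ on the open cluster of a given site preserves the measure. Moreover, $\Cov_y(\tau_x,\tau_{x'})=4\Pb_y(x\con x')$.

(c) The probability of crossing an annulus is at most $1-e^{-\kappa}$, with equality when $\omega=1$ is imposed on both boundaries.

(d) Suppose $\Lambda_{4r}(x)$ is free of fields. Then a circuit around $x$ in $\Lambda_{2r}(x)\setminus\Lambda_r(x)$ has probability at least $c$, and
$cr^{-1/8}\le\Pb_y(x\con\partial\Lambda_{2r}(x))\le Cr^{-1/8}$.
\end{lemma}

\begin{proof}
The events in (a) are increasing in $\tau$, $-\tau'$ and the edge variables. These three families are independent and each is positively associated.

The fields couple only to $\tau+\tau'$. Given $\tau+\tau'$, the nonzero values of $\omega$ form a zero-field Ising model with coupling $2\beta$, and the open edges are its FK representation. The cluster signs are thus independent and uniform. Together with $\Cov_y(\tau_x,\tau_{x'})=2\E_y\omega_x\omega_{x'}$, this gives (b).

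In (c), the boundary condition $\omega=1$ is maximal by FKG. Its total weight is $Z(+,+)Z(-,-)$. Exchanging the copies on the cluster of the outer boundary shows that the configurations without a crossing have weight $Z(+,-)Z(-,+)$.

By mixing, it suffices to prove (d) for $\nu\otimes\nu$. By (P3), $\kappa\ge c$ for $\Lambda_{100r}\setminus\Lambda_r$. By (c) and mixing, $\Lambda_{50r}\setminus\Lambda_{2r}$ is crossed with probability at least $c$. Such a crossing traverses one of four rectangles in the short direction. Now (P5) and (a) give long crossings and circuits. Finally, with $\omega=1$ on the boundary of a box, (b) identifies the probability that the center is connected to the boundary with the plus magnetization. Then (P1) and mixing give the last claim.
\end{proof}

\section{Proof of the low-degree approximation}\label{app:low}

Let $\sigma,\sigma'$ be independent under $\nu$. For an interval $J$, put $O_J=|J|^{-3/4}\sum_{i\in J}\sigma_i\sigma'_i$. We first show that
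\begin{equation}\label{eq:overlap}
\E e^{\lambda O_J}\le e^{C\lambda^2}\qquad(\lambda\in\mathbb R).
\end{equation}

Let $S\subset J$ have $k\ge2$ elements, and let $r_i$ be the distance from $i\in S$ to the rest of $S$. Conditioning outside the boxes $\Lambda_{r_i/3}$ around these sites and using (P1) gives $\langle\sigma_S\rangle^2\le\prod_{i\in S}Cr_i^{-1/4}$. Bound each $r_i^{-1/4}$ by the sum of the $(-1/4)$th powers of the gaps adjacent to $i$. This produces at most $2^k$ terms. In each, every gap has exponent $0$, $-1/4$ or $-1/2$, and the exponents sum to $-k/4$. Comparison with a Dirichlet integral gives
\begin{equation}
\sum_{|S|=k}\langle\sigma_S\rangle^2\le\frac{(C|J|^{3/4})^k}{\Gamma(3k/4+1)}.
\end{equation}
With $\lambda'=\lambda|J|^{-3/4}$, we have
\[
\E e^{\lambda O_J}=(\cosh\lambda')^{|J|}\sum_{S\subset J}(\tanh\lambda')^{|S|}\langle\sigma_S\rangle^2 .
\]
Odd terms vanish, $\Gamma(3k/4+1)\ge(k/2)!$ for even $k$, and $(\cosh\lambda')^{|J|}\le e^{\lambda^2/2}$. This proves Eq.~(\ref{eq:overlap}).

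\begin{proof}[Proof of Lemma~\ref{lem:low}]
Given their endpoints, the paths are Brownian bridges independent of $\sigma$. We may therefore assume that $\varphi$ depends only on $\theta_i=\tanh y_i(t_i)$, with $\theta_i=\sigma_i$ when $t_i=\infty$.

Let $\E_0$ be the law of these variables when the spins are independent and uniform. Under $\E_0$ they are independent and symmetric, with $\E_0\theta_i^2\le2\min(1,t_i)\le\alpha_i$, where
\[
\alpha_i=2\sum_{J\ni i}\lambda_J|J|^{-3/4},\qquad\sum_i\alpha_i^2\le4\chi^2 .
\]
Their law given $\sigma$ has density $\prod_i(1+\sigma_i\theta_i)$ with respect to $\E_0$. Writing $\theta_S$ and $\alpha_S$ for products over $S$, we obtain
\begin{equation}
\E[\varphi\mid\sigma]=\sum_S\E_0[\varphi\theta_S]\,\sigma_S=\sum_Sc_S\sqrt{\alpha_S}\,\sigma_S ,
\end{equation}
with $\sum_Sc_S^2\le1$ by Bessel's inequality.

Let $\varphi_k$ be the part of degree $k$. By Cauchy--Schwarz,
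\begin{align}
(\E_\nu\varphi_k^2)^2&\le\sum_{|S|=|S'|=k}\alpha_S\alpha_{S'}\langle\sigma_S\sigma_{S'}\rangle^2\nonumber\\
&\le16^{-k}\,\E\prod_i(1+4\alpha_i\sigma_i\sigma'_i)^2\nonumber\\
&\le16^{-k}e^{64\chi^2}\,\E\exp\Big(16\sum_J\lambda_JO_J\Big).
\end{align}
The second line adds nonnegative terms, and the third uses $(1+x)^2\le e^{2x+x^2}$. By convexity and Eq.~(\ref{eq:overlap}), the last expectation is at most $e^{C\chi^2}$. Thus $\varphi_k$ has $L^2(\nu)$ norm at most $2^{-k}e^{C\chi^2}$. Summing over $k>D$ proves the lemma.
\end{proof}

\section{Proof that weak records suffice}\label{app:weak}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Write $f=f_x$. By (P1), $|f|\le C$. A stronger record can only reduce the mean conditional variance, so we take a constant strength $t$ on the interval $I$ and put $V(t)=\E\Var_yf$. The martingale $\E_yf$ has increments $\sum_{i\in I}\Cov_y(f,\sigma_i)\,d\widetilde B_i$, where the innovations $\widetilde B_i$ are independent Brownian motions. Hence
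\begin{equation}\label{eq:Vprime}
-V'(t)=\E\sum_{i\in I}\Cov_y(f,\sigma_i)^2 .
\end{equation}

We consider $T^{1/2}\le th^{3/4}\le T$ and set $s=\lfloor(\lambda/t)^{4/3}\rfloor$, where $\lambda\le1$ is a small absolute constant fixed in Step~4. For large $T$ and then large $h$, the scale $s$ is large, and $h/s$ lies in a compact subset of $[100,\infty)$ that depends only on $T$. Cut $I$ into cells of $s$ sites and one shorter remainder.

\textit{Step 1: sensitivity to one cell.} Changing $\sigma$ in one cell, or in the remainder, changes $f$ by at most
\begin{equation}\label{eq:lip}
C(s/h)^{1/2}.
\end{equation}
To see this, note that $f$ is the mean, given $\sigma$, of $h^{1/8}\E[\tau_x\mid\tau\text{ outside }\Lambda_{h/4}(x)]$. This function is bounded by $C$ and supported outside $\Lambda_{h/4}(o)$, where $o$ is the center of the cell. Apply Lemma~\ref{lem:infl}(c,d). By part (b), only finitely many dyadic aspect ratios are needed.

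\textit{Step 2: good cells.} Consider boxes around the center of a cell. If $\Lambda_{s/10}\setminus\Lambda_{s/20}$ contains a circuit around the center, let $\mathcal N$ count the diagonal sites of $\Lambda_{s/40}$ that are connected to $\partial\Lambda_{s/10}$. Otherwise put $\mathcal N=0$.

Under $\nu\otimes\nu$, Lemma~\ref{lem:dis}(a,d) gives $\E\mathcal N\ge cs^{7/8}$. All counted sites are connected to each other through the circuit. So Lemma~\ref{lem:dis}(b) and (P1) give $\E\mathcal N^2\le Cs^{7/4}$. By the Paley--Zygmund inequality, the increasing event $F=\{\mathcal N\ge c_1s^{7/8}\}$ has probability $\pi_s\ge c_1$ for an absolute $c_1>0$.

Call the cell \textit{good} if $F$ has probability at least $c_1/2$ for two copies of $\nu$ conditioned only on the record in $\Lambda_{s/5}$. By mixing, $\Pb_y(F)\ge c$ for a good cell.

We claim that under $\nu$ a cell is bad with probability $o(1)$ as $\lambda\to0$, uniformly in $s$. Let $J$ be the diagonal of $\Lambda_{s/5}$. Let $\E_*$ make the $y_i=y_i(t)$, $i\in J$, independent centered Gaussians of variance $t$. Put
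\[
\mathcal W(\sigma)=\exp\sum_{i\in J}(y_i\sigma_i-t/2),
\]
$\mathcal Z=\E_\nu\mathcal W$, and $\mathcal Z_F=\E_{\nu\otimes\nu}[1_F\mathcal W(\sigma)\mathcal W(\sigma')]$. The conditional probability of $F$ is $\mathcal Z_F/\mathcal Z^2$. For $k\le4$ independent copies,
\begin{equation}
\E_*\prod_{l=1}^k\mathcal W(\sigma^l)=\exp\Big(t\sum_{l<l'}\sum_{i\in J}\sigma^l_i\sigma^{l'}_i\Big).
\end{equation}
Since $t|J|^{3/4}\le\lambda$, Eq.~(\ref{eq:overlap}) and H\"older's inequality show that the right side tends to $1$ in $L^1$, uniformly in $s$. Therefore $\mathcal Z-1$ and $\mathcal Z_F-\pi_s$ tend to zero in $L^2(\E_*)$. The true law of $y$ has density $\mathcal Z$, which proves the claim.

The boxes $\Lambda_{2s/5}$ of different cells are disjoint. By mixing, any $k$ given cells are all bad with probability at most $\vartheta^k$, where $\vartheta\to0$ as $\lambda\to0$.

\textit{Step 3: gluing.} Fix the record. The centers of the good cells cut $I$ into segments. Let $g$ and $g'$ be consecutive good cells at distance $G_gs$, and let $I_g$ be the segment between their centers.

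Require $F$ in both cells. Also require two paths joining their boxes $\Lambda_{s/40}$, one on each side of the diagonal and at distance between $s/200$ and $s/100$ from it. Each path can be built from $\mathcal O(G_g)$ overlapping circuits in field-free boxes. By Lemma~\ref{lem:dis}(a,d), all these requirements hold with probability at least $e^{-CG_g}$, where $C$ does not depend on $\lambda$.

The two paths and the two circuits from $F$ form a connected set that separates $I_g$ from $x$. If in addition $x\con I_g$, then $x$ is connected to at least $c_1s^{7/8}$ sites of $g$. Since $\Cov_y(f,\sigma_i)=h^{1/8}\Cov_y(\tau_x,\sigma_i)$, Lemma~\ref{lem:dis}(a,b) gives
\begin{equation}\label{eq:glue}
h^{1/8}\,\Pb_y(x\con I_g)\le e^{CG_g}s^{-7/8}m_g ,
\end{equation}
where $m_g=\sum_{i\in g}\Cov_y(f,\sigma_i)$.

Let $G_0$ count the cells, including the remainder, that meet the two end segments. If no cell is good, all of $I$ is an end segment. For the end segments we use only $h^{1/8}\Pb_y(x\con I)\le C$, which follows from Lemma~\ref{lem:dis}(d).

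\textit{Step 4: a differential inequality.} We have
\[
\Var_yf=h^{1/8}\Cov_y(f,\tau_x)=h^{1/8}\E_y\big[(f(\sigma)-f(\sigma'))\omega_x\big].
\]
Pair each configuration with $\omega_x=1$ with the one obtained by exchanging the copies on the cluster of $x$. The exchange reverses $\omega_x$ and alters $\sigma,\sigma'$ only in segments reached by that cluster. Equations~(\ref{eq:lip}) and~(\ref{eq:glue}) therefore give
\begin{equation}
\Var_yf\le C\sqrt{\frac sh}\,\Big[G_0+s^{-7/8}\sum_ge^{CG_g}m_g\Big].
\end{equation}

Fix $\lambda$ so small that Step~2 gives $\E G_0\le C$ and $\E\sum_ge^{2CG_g}\le C'Kh/s$. By Eq.~(\ref{eq:Vprime}), $\E\sum_gm_g^2\le-sV'(t)$. Cauchy--Schwarz and $s^{-3/4}\le Ct$ now yield
\begin{equation}
V(t)\le CT^{-1/3}+C\sqrt{-KtV'(t)} .
\end{equation}
Since $0\le V\le C$, some $t$ in our range satisfies $-tV'(t)\le C/\ln T$. As $V$ is nonincreasing,
\[
V(Th^{-3/4})\le CT^{-1/3}+C\sqrt{K/\ln T},
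\]
which is at most $\delta$ for large $T$.
\end{proof}

\section{Proof of the screening bounds}\label{app:screen}

\begin{proof}[Proof of Lemma~\ref{lem:annulus}]
Put $R=\rho r$. Since $\Delta$ depends only on the record in the annulus, we may set $t_i=\infty$ elsewhere. We work in a free box $\Lambda_M$ and let $M\to\infty$.

By Lemma~\ref{lem:infl}(a), $\Delta\le C(1-e^{-\kappa})$. Lemma~\ref{lem:dis}(c) and mixing then give
\begin{equation}\label{eq:cross}
\Delta(r,R)\le C\,\Pb_y(\Lambda_{R/2}\setminus\Lambda_{2r}\text{ is crossed}).
\end{equation}
The two boundaries of the smaller annulus meet the diagonal at four corners. Put a box of radius $\zeta r$ around each. By Lemmas~\ref{lem:infl}(a) and~\ref{lem:dis}(c), a crossing that ends in one of these boxes has probability at most $C\zeta^c$. Choose $\zeta=\zeta(\rho)$ to make this at most $\rho^{-2}$.

Cover the rest of both boundaries by boxes $\Lambda_{h_x/100}(x)$ centered on them, where $h_x\ge c\zeta r$ is the distance from $x$ to the diagonal. A bounded number of boxes suffices for each dyadic range of $h_x$.

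Let $x$ be a center on the inner boundary and $x'$ one on the outer boundary. A path between their boxes extends to a connection $x\con x'$ if we add, at each end, a circuit around the box and a path from its center across that circuit. By Lemma~\ref{lem:dis}, the two boxes are thus connected with probability at most
\begin{equation}\label{eq:boxes}
C(h_xh_{x'})^{1/8}\Cov_y(\tau_x,\tau_{x'}).
\end{equation}
By the law of total covariance, the mean of this expression is $C$ times
\begin{equation}\label{eq:two}
(h_xh_{x'})^{1/8}\,\E\Cov(\tau_x,\tau_{x'}\mid\sigma)+\E\Cov_y(f_x,f_{x'}).
\end{equation}

Given $\sigma$, the two sides of the diagonal are independent, and their laws are mirror images. So the first covariance in Eq.~(\ref{eq:two}) vanishes if $x$ and $x'$ are on opposite sides. Otherwise, with $\bar x$ the mirror image of $x$, its mean is
\begin{equation}
\langle\tau_x\tau_{x'}\rangle-\langle\tau_{\bar x}\tau_{x'}\rangle\le Ch_xR^{-5/4}.
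\end{equation}
This follows from (P1) for large $r$ and $M$, because both distances are of order $R$ and $h_x/R\ge c\zeta/\rho$. The first term of Eq.~(\ref{eq:two}) is therefore at most $C(h_x/R)^{9/8}(h_{x'}/R)^{1/8}$. Since $h_x\le Cr$ and $h_{x'}\le R$, its sum over all pairs is at most $C\rho^{-9/8}$.

The second term is at most $(\E\Var_yf_x\,\E\Var_yf_{x'})^{1/2}$. The number of pairs and all ratios $h_x/r$ are bounded in terms of $\rho$, the latter also from below. By Lemma~\ref{lem:weak}, the second terms sum to at most $\rho^{-2}$ when $T$ and $r_0$ are large. A union bound in Eq.~(\ref{eq:cross}) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:total}]
Let $\rho$ be a large absolute constant, and put $r_k=r_*s(4\rho)^k$ for $k\ge0$. Choose $r_*\ge2$ so large that Lemma~\ref{lem:annulus} applies at all these radii when $t_i\ge s^{-3/4}$. Around $o$, define
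\[
q_{o,k}=2\Delta(r_k,\rho r_k),\qquad\mathcal A_{o,k}=\Lambda_{r_{k+1}/2}\setminus\Lambda_{r_k/2},
\]
for those $k$ with $r_{k+1}\le d_o$. By Lemma~\ref{lem:infl}(a), Lemma~\ref{lem:annulus} and mixing, we can fix $\rho$ so that
\begin{equation}\label{eq:q}
q_{o,k}\le1,\qquad\E[q_{o,k}\mid\text{outside of }\mathcal A_{o,k}]\le\frac1{8\rho}.
\end{equation}
The conditioning includes both spins and noise. Define $\gamma$ by $(4\rho)^\gamma=2$. Lemma~\ref{lem:infl}(a,b) gives
\begin{equation}
(1+d_o/s)^\gamma\Delta_o\le C\prod_kq_{o,k}.
\end{equation}
It suffices to bound the $m$th moment of $\sum_o\prod_kq_{o,k}$ by $(Cm)^m$.

Fix $o_1,\dots,o_m\in\Omega$. Let $l_i$ be the minimum of $d_{o_i}$ and the distances from $o_i$ to $o_1,\dots,o_{i-1}$. We build a family of disjoint annuli in $m$ steps. If $l_i=0$, step $i$ does nothing. Otherwise it deletes all members that meet $\Lambda_{l_i/4}(o_i)$, and then adds the $k_i$ annuli $\mathcal A_{o_i,k}$ contained in this box.

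A deleted annulus has outer radius at least $3l_i/4$. Its trace on the diagonal contains an interval of length at least $l_i/2$ that meets the trace of the box, which has length $l_i/2$. These intervals are disjoint, so each step deletes at most three annuli.

Discard all factors $q$ except those of the final family, and apply Eq.~(\ref{eq:q}) to them one at a time. This gives
\begin{align}
\E\prod_{i=1}^m\prod_kq_{o_i,k}&\le(8\rho)^{3m-\sum_ik_i}\nonumber\\
&\le\prod_{i=1}^mC(1+l_i/s)^{-1-\gamma}.
\end{align}
For fixed $o_1,\dots,o_{i-1}$, the $i$th factor sums over $o_i$ to at most $Ci$, by the spacing of $\Omega$. Summing over $o_m,\dots,o_1$ gives the moment bound. Markov's inequality gives Eq.~(\ref{eq:total}).
\end{proof}

\section{Proof of the degree bound}\label{app:degree}

\begin{proof}[Proof of Proposition~\ref{prop:degree}]
Since $u_1=0$, assume $j\ge2$ and put $I=\{1,\dots,j-1\}$.

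\textit{Step 1: the exact recursion.} Halve $I$ repeatedly, as evenly as possible, down to single sites. This gives a binary tree with at most $2L$ nodes and depth $\mathcal O(\ln L)$. For a node $v$ with interval $I_v$, let $Q_v=I_v\times I_v$, and let $\sigma^v$ be the restriction of $\sigma$ to $I_v$. Squares of disjoint intervals are disjoint and not adjacent. All these squares embed in the cylinder together with their outer boundaries.

For spins $\xi$ on the outer boundary of $Q_v$, define
\begin{equation}
X_v(\xi)=\ln\Pb(\sigma^v\mid\xi).
\end{equation}
We consider such functions modulo constants, with norm $\Vert X\Vert=\max_{\xi,\xi'}|X(\xi)-X(\xi')|$. If $v$ has children $v'$ and $v''$, the Markov property gives
\begin{equation}
X_v=\Phi_v(X_{v'}+X_{v''}),\qquad\Phi_v(Y)(\xi)=\ln\E[e^Y\mid\xi].
\end{equation}
On real functions, $\Phi_v$ is $1$-Lipschitz.

Cut $I_v$ into $\mathcal O(\ln L)$ blocks, each either a single site or of length at most a quarter of its distance from the complement of $I_v$. The chain rule and mixing give
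\begin{equation}\label{eq:range}
\Vert X_v\Vert\le C\ln L\quad\text{for all }\sigma.
\end{equation}
Both $\mu$ and $\nu$, restricted to $I$, are mixtures of the laws $\Pb(\cdot\mid\xi)$ at the root. Hence $\mu\le L^C\nu$ on $I$. It suffices to reach error $\delta L^{-C}$ under $\nu$, and we now draw $\sigma$ from $\nu$.

\textit{Step 2: stability.} For $w$ a descendant of $v$, or $v$ itself, and for a function $Y$ on the boundary of $Q_w$, put
\[
(\Pi_{vw}Y)(\xi)=\E[Y\mid\xi,\sigma^v].
\]
By the Markov property, these operators compose along the tree. The norm of $\Pi_{vw}$, also on complex functions, is at most the largest total variation distance between the laws on the boundary of $Q_w$ for two values of $\xi$.

Fix $v$ and a depth below it. Apply Lemma~\ref{lem:total} to $I_v$, with $t_i=\infty$. Take $\Omega$ to be the left endpoints of the intervals at that depth, and $s$ to be their largest length plus one. Lemma~\ref{lem:infl}(c) gives $\Vert\Pi_{vw}\Vert\le\Delta_o$. Thus, except with probability $CL^2e^{-m}$,
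\begin{equation}\label{eq:stable}
\sum_w\Vert\Pi_{vw}\Vert\le\mathcal S:=Cm\ln L\quad\text{for all }v.
\end{equation}

\textit{Step 3: noisy estimates.} Let $n\ge4$ be an integer, and measure $d_i$ within $I_v$. Give $v$ the profile
\begin{equation}
t_i=\begin{cases}\infty,&d_i<n,\\(4n/d_i)^{3/4},&d_i\ge n,\end{cases}
\end{equation}
with $t_i=0$ outside $I_v$. For each $k\ge0$, the sites with $2^kn\le d_i<2^{k+1}n$ form at most two intervals. Using these intervals and the pinned sites in Eq.~(\ref{eq:cost}) shows that the cost is at most $Cn\ln L$.

Let $\widetilde X_v(\xi)$ be the log-likelihood of this record $y^v$ given $\xi$. It is the logarithm of a mixture of functions $e^{X_v}$, so it also obeys Eq.~(\ref{eq:range}). At a leaf, $\widetilde X_v=X_v$. By Bayes' rule, modulo constants,
\begin{equation}\label{eq:bayes}
X_v(\xi)-\widetilde X_v(\xi)=\ln\Pb(\sigma^v\mid y^v,\xi).
\end{equation}

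Cut each of the intervals above into blocks of length $s=2^k$, the last possibly shorter. Expand Eq.~(\ref{eq:bayes}) over all blocks by the chain rule. By Lemma~\ref{lem:infl}(c), the block with left endpoint $o$ contributes at most $\Delta_o$ to the norm. Here $\Delta_o$ refers to the profile of $v$ with $t_i$ raised to $\infty$ on the earlier blocks. This profile satisfies the hypothesis of Lemma~\ref{lem:total}, and $d_o/s\ge n$. Apply that lemma to the blocks of each of the $\mathcal O(\ln L)$ intervals. Except with probability $CL^2e^{-m}$, we obtain
\begin{equation}\label{eq:guess}
\Vert X_v-\widetilde X_v\Vert\le n^{-\gamma}\mathcal S\quad\text{for all }v.
\end{equation}

\textit{Step 4: analytic interpolation.} At internal nodes, define the residuals
\begin{equation}
e_v=\widetilde X_v-\Phi_v(\widetilde X_{v'}+\widetilde X_{v''}),
\end{equation}
normalized to vanish at $\xi=+$. They always satisfy $|e_v|\le CL$. When Eq.~(\ref{eq:guess}) holds, they satisfy $\Vert e_v\Vert\le3n^{-\gamma}\mathcal S$.

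Keep $X_v(z)=X_v$ at the leaves and set
\begin{equation}\label{eq:interp}
X_v(z)=\Phi_v\big(X_{v'}(z)+X_{v''}(z)\big)+(1-z)e_v .
\end{equation}
Then $X_v(0)=\widetilde X_v$ and $X_v(1)=X_v$. Let $\E^\pm$ be the cylinder measure conditioned on $\tau_{(j,j)}=\pm1$, and put
\begin{equation}
U(z)=\ln\E^+e^{X_{\rm root}(z)}-\ln\E^-e^{X_{\rm root}(z)}.
\end{equation}
The site $(j,j)$ lies outside the root square, so spin-flip symmetry gives $U(1)=u_j$.

Assume Eqs.~(\ref{eq:stable}) and~(\ref{eq:guess}), and write $Y_v=X_v(z)-X_v$. We show by induction from the leaves that $Y_v$ is analytic on $|z|<2$ with $\Vert Y_v\Vert\le\delta_1$, where $\delta_1=1/(2C_1\mathcal S)$ and $C_1$ is a large constant. If this holds below $v$, then
\begin{align}
Y_v&=\ln\E[e^{Y_{v'}+Y_{v''}}\mid\xi,\sigma^v]+(1-z)e_v\nonumber\\
&=\Pi_{vv'}Y_{v'}+\Pi_{vv''}Y_{v''}+N_v+(1-z)e_v .
\end{align}
After subtracting a constant, the exponent has modulus at most $2\delta_1$. So the logarithm is analytic, and the remainder obeys $\Vert N_v\Vert\le C_1\delta_1^2$. Iterating the linear terms gives
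\begin{align}
Y_v&=\sum_w\Pi_{vw}\big[N_w+(1-z)e_w\big],\nonumber\\
\Vert Y_v\Vert&\le\mathcal S\big(C_1\delta_1^2+9n^{-\gamma}\mathcal S\big),
\end{align}
where $w$ runs over the internal nodes of the subtree of $v$. The choice
\begin{equation}\label{eq:n}
n=\big\lceil(36C_1\mathcal S^3)^{1/\gamma}\big\rceil
\end{equation}
closes the induction.

It follows that $U$ is analytic on $|z|<2$ with $|U(z)-U(1)|\le1$. Let $U_K$ be its Taylor polynomial of order $K$ about $z=0$, evaluated at $z=1$. Cauchy's estimate gives
\begin{equation}\label{eq:taylor}
|u_j-U_K|\le2^{-K}.
\end{equation}

\textit{Step 5: each term uses few records.} The Taylor coefficients at $0$ are defined for all records, whether or not Eqs.~(\ref{eq:stable}) and~(\ref{eq:guess}) hold. Unfolding Eq.~(\ref{eq:interp}) gives
\[
\E^\pm e^{X_{\rm root}(z)}=\E^\pm\Big[1_{\{\tau=\sigma\text{ on }I\}}\,e^{(1-z)\sum_ve_v(\tau)}\Big].
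\]
For $k\ge1$, the coefficient of $z^k$ in $U$ is therefore
\begin{equation}\label{eq:cumulant}
\frac{(-1)^k}{k!}\sum_{v_1,\dots,v_k}\big[\langle e_{v_1};\cdots;e_{v_k}\rangle^+-\langle e_{v_1};\cdots;e_{v_k}\rangle^-\big].
\end{equation}
The brackets denote joint cumulants in the two measures weighted by the integrand at $z=0$.

Fix a tuple of internal nodes $v_1,\dots,v_k$. Let $\mathcal V$ consist of these nodes and their ancestors. Let $\mathcal F$ consist of the children of nodes in $\mathcal V$ that are not in $\mathcal V$. No $e_v$ with $v\in\mathcal V$ depends on spins in a square $Q_w$ with $w\in\mathcal F$. Integrating over such a square replaces all residuals and constraints of its subtree by $e^{X_w(0)}=e^{\widetilde X_w}$, up to a constant factor.

The term of this tuple thus depends only on the records of the $\mathcal O(k\ln L)$ nodes in $\mathcal V\cup\mathcal F$. The constant term $U(0)$ depends only on the record of the root. So every term of $U_K$ is a function of a record of cost at most
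\begin{equation}
\chi=CKn\ln^2L .
\end{equation}
A joint cumulant of $k$ variables bounded by $CL$ has modulus at most $k!(2CL)^k$. There are at most $L^k$ tuples. Hence the sup norms of all terms of $U_K$ add up to at most $\mathcal M=(CL^2)^{K+1}$.

\textit{Step 6: conclusion.} Average $U_K$ over the noise given $\sigma$, and apply Lemma~\ref{lem:low} to each term. Together with Eq.~(\ref{eq:taylor}) and the failure probabilities of Steps~2 and~3, this gives a real polynomial $p_j$ of degree at most $D$ in the spins of $I$, with
\begin{equation}
\E_\nu|u_j-p_j|\le2^{-K}+CL^2e^{-m}\mathcal M+2^{-D}e^{C\chi^2}\mathcal M .
\end{equation}
Put $N=\lceil\ln(L/\delta)\rceil$. Choose, in this order and with sufficiently large constants, $K=CN$, $m=CN^2$, $n$ as in Eq.~(\ref{eq:n}), and $D=\lceil C(\chi^2+N^2)\rceil$. The right side is then at most $\delta L^{-C}$, as Step~1 requires. Since $\mathcal S=\mathcal O(N^3)$ and $\gamma$ is an absolute constant, $n$, $\chi$ and $D$ are bounded by fixed powers of $N$.
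\end{proof}

\end{document}
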